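# Limits of automatic verification of the Finite Variant Property: the rule of signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocol verifiers use the Finite Variant Property (FVP) to reduce equational unification to unification modulo associativity and commutativity (AC). Variants are computed from a convergent rewrite system or, following Cheval and Fontaine, by saturating the equations. When both methods fail, one may try to re-encode the theory with auxiliary symbols. We give a theory for which this cannot work. It consists of an AC product and three equations expressing the rule of signs, and it has the FVP modulo AC for a standard path order. Take any conservative extension, and work modulo any set of commutative and AC symbols. Then every convergent presentation has normal forms with at least $2^{n-2}$ distinct subterms on inputs of size $4n-1$, and so lacks the FVP. Moreover, the generic saturation algorithm of Cheval and Fontaine never succeeds, whatever admissible order and initial rules it is given.

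## I. Introduction

Symbolic analysis of security protocols describes cryptographic operations by equations, and its basic task is unification modulo these equations. Comon-Lundh and Delaune [8] introduced the FVP to reduce this task to unification modulo a small background theory, usually AC. Their definition takes the normal form of a term to be the least equal term in a reduction order.

Most later work takes normal forms from a convergent rewrite system instead. In that setting complete methods are known. Folding variant narrowing terminates on all terms exactly when the FVP holds [10]. Without background axioms, the FVP is also equivalent to finiteness of the forward closure [5].

Cheval and Fontaine [7], extending algorithms used in ProVerif [3], returned to the definition by orders. They represent variants by a finite set of rules that *mimics* the theory, and they search for this set by saturation. Their algorithm handles unorientable equations such as
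$$\exp(\exp(g,x),y)=\exp(\exp(g,y),x).$$
This particular equation can also be encoded: add a commutative symbol $k$ and the rule $\exp(\exp(g,x),y)\to k(x,y)$. The result is convergent, has the FVP, and proves the same equations between the original terms.

Two questions follow. Does every theory with the FVP have a convergent encoding with the FVP? If not, does it have an encoding on which saturation succeeds? An example over a fixed signature cannot settle them, since new symbols are known to help completion [11]. Squier's obstruction [17] survives changes of generators, but it concerns monoid presentations. We know of no earlier answer to either question.

*Our contributions.* We answer both questions negatively, for all backgrounds made of commutative and AC symbols.

- The theory of the rule of signs has the FVP modulo AC and is mimicked by 14 rules (Theorem 1).
- Every convergent presentation of a conservative extension has exponentially large normal forms, even with sharing. None has the FVP (Theorem 2).
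- Algorithm 1 of [7] succeeds on no conservative extension, even with its order-based optimisations (Theorem 3).

Both lower bounds hold for a wider class, the *signed* theories, which includes commutative rings. For this class the exponential bound is optimal up to a constant factor.

Our hard terms use the parity symmetry of Cai, Fürer and Immerman [6]. Lemma 1 belongs to the family of support theorems for choiceless computation and symmetric circuits [1], [4], [9], [13], and it borrows their method of transferring invariance from children to parents. Rossman [15] studied formulas invariant under even flips. The lemma adds an elementary count giving $2^{n-2}$. Theorem 3 needs a different argument, since an order breaks the symmetry. Its last step adapts the classical lower bound for disjunctive normal forms of parity.

*Outline.* Section II fixes definitions and Section III presents the example. Sections IV and V give the two lower bounds, and Section VI discusses their scope. The longer proofs are in the appendix.

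## II. Preliminaries

### A. Terms and equational theories

Terms are unsorted. They are built from a finite signature, variables, and infinitely many *names* (free constants). Ground terms have no variables. Equations and rules contain no names. An extension of a theory, possibly with new symbols, is *conservative* if it proves no new equation between the old terms.

A *background* $B$ declares some binary symbols commutative and some AC. We always have $B\subseteq E$, where $E$ is the theory under study. Unification modulo $B$ is finitary [2]. We write $s\equiv t$ when $s$ and $t$ have the same root and their corresponding arguments are $B$-equal. A *subterm* of $t$ is any $s$ with $t=_B C[s]$.

Merging nested occurrences of each AC symbol gives the *flattened tree* of a term. The children of a commutative or AC node form a multiset, and other children form a list. For an AC symbol $f$, the *$f$-factors* of $t$ are its children if its root is $f$, and $t$ itself otherwise. Let $|t|$ be the size of $t$. Let $\|t\|$ be the number of terms, distinct modulo $B$, at the nodes of its flattened tree.

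### B. Normal forms

We use two sources of normal forms $t{\downarrow}$, both defined modulo $B$.

A reduction order is *$B$-strong* [7] if it is $B$-compatible, total on ground terms modulo $B$, and stable under order-preserving renamings of names. For such an order, $t{\downarrow}$ is the least ground term $E$-equal to $t$.

A *$B$-convergent presentation* of $E$ is a rewrite system that is terminating and confluent modulo $B$ and, together with $B$, generates $=_E$. Here $t{\downarrow}$ is the irreducible reduct of $t$.

In both cases, $t$ is *normal* if $t=_B t{\downarrow}$, and subterms of normal terms are normal.

### C. Finite variant property

**Definition 1.** Let $\mathcal R$ be a finite set of $E$-valid rules $\ell\to r$ with $\mathit{vars}(r)\subseteq\mathit{vars}(\ell)$. It *mimics* $E$ if, for every symbol $f$ and all normal ground terms $t_1,\dots,t_m$, there are a rule $f(\ell_1,\dots,\ell_m)\to r$ in $\mathcal R$ and a substitution $\sigma$ with
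$$\ell_i\sigma=_B t_i\ \text{ for all } i,\qquad r\sigma=_B f(t_1,\dots,t_m){\downarrow}.$$
The *FVP modulo $B$* holds, for the given order or presentation, if such a set exists.

For orders, this is the ground form of [7, Def. 4] with both auxiliary theories equal to $B$, and it implies the FVP of [8]. For convergent presentations, it is the FVP of [10]: the rules are the variants of the terms $f(x_1,\dots,x_m)$.

## III. The rule of signs

The theory $\mathsf{Sgn}$ consists of the AC axioms for a product $\cdot$ and the equations
$$-(-x)=x,\qquad (-x)\cdot y=-(x\cdot y),\qquad y\ominus x=-(x\ominus y).$$
It holds in the integers, with $\ominus$ as subtraction.

Let $>_{AC}$ be Rubio's path order [16], which is used in the prototype of [7]. We take the precedence $\ominus>\cdot>-$, with the names well-ordered below these symbols. This order is AC-strong.

**Theorem 1.** *$\mathsf{Sgn}$ has the FVP modulo AC for $>_{AC}$, and is mimicked by 14 rules.*

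*Proof.* Let $\delta$ range over the two terms $y\ominus y$ and $(y\ominus y)\cdot z$. Take the three rules $f(\vec x)\to f(\vec x)$, the five rules
$$x\ominus y\to-(y\ominus x),\quad -(-x)\to x,\quad (-x)\cdot(-y)\to x\cdot y,\quad -\delta\to\delta,$$
and the three rules
$$(-x)\cdot y\to-(x\cdot y),\qquad (-x)\cdot\delta\to x\cdot\delta$$
with their mirror images. All are valid.

We define a model inductively, working modulo AC. An *atom* is a name, or a term $s\ominus t$ where $s\le_{AC}t$ are values. A *monomial* is a nonempty product of atoms. It is *degenerate* if one of these atoms has the form $s\ominus s$. A *value* is a monomial, or $-m$ for a non-degenerate monomial $m$.

For a sign $\epsilon$, let $\langle\epsilon,m\rangle$ be $m$ if $\epsilon=+1$ or $m$ is degenerate, and $-m$ otherwise. Interpret the symbols as follows:

- negation sends $\langle\epsilon,m\rangle$ to $\langle-\epsilon,m\rangle$;
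- the product of $\langle\epsilon,m\rangle$ and $\langle\epsilon',m'\rangle$ is $\langle\epsilon\epsilon',m\cdot m'\rangle$;
- the difference of $s$ and $t$ is $s\ominus t$ if $s\le_{AC}t$, and $-(t\ominus s)$ otherwise.

The product is well defined because multiples of degenerate monomials are degenerate. The axioms follow directly from these formulas.

Each operation is one application of a listed rule. That application never increases the term. This follows from the subterm property, from $(-s)\cdot t>_{AC}-(s\cdot t)$, and from $s\ominus t>_{AC}-(t\ominus s)$ for $s>_{AC}t$.

So the value of a ground term $t$ is provably equal to $t$, is at most $t$, and depends only on the class of $t$. It is therefore $t{\downarrow}$. ∎

Fix distinct names $a_1,b_1,\dots,a_n,b_n$ and put
$$T_n=(a_1\ominus b_1)\cdot\ldots\cdot(a_n\ominus b_n).$$
A *flip* is a vector $v\in\mathbb F_2^n$. The term $s^v$ is obtained from $s$ by exchanging $a_i$ and $b_i$ whenever $v_i=1$. A flip is *even* if its weight is even. We write $e_i$ for the unit vectors.

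**Definition 2.** A theory $E$ whose signature contains $\cdot$ and $\ominus$ is *signed* if it proves that $\cdot$ is AC and that
$$(x\ominus y)\cdot(z\ominus w)=(y\ominus x)\cdot(w\ominus z),$$
and if $T_n^{e_1}\ne_E T_n$ for all $n$.

In a signed theory, permuting the $n$ pairs preserves the class of $T_n$, and $T_n^v=_E T_n$ exactly when $v$ is even. The product need not belong to the background.

**Example 1.** Evaluating at $a_i=1$, $b_i=0$ in the integers shows that $\mathsf{Sgn}$ is signed. Hence all its conservative extensions are signed. So is every extension that holds in the integers under some interpretation of the new symbols.

## IV. Convergent presentations

A rewrite system cannot compare names, so its normal forms have all the symmetries of their classes. The next lemma measures the cost (proof in Appendix A).

**Lemma 1.** *Let $N$ be a ground term that, modulo $B$, is fixed by all even flips and all permutations of the $n$ pairs, but not by $e_1$. Then $\|N\|\ge 2^{n-2}$.*

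**Theorem 2.** *Let $E$ be signed and let $B$ be any background of commutative and AC symbols. Every $B$-convergent presentation of $E$ satisfies $\|T_n{\downarrow}\|\ge2^{n-2}$ for all $n$. No such presentation has the FVP.*

*Proof.* Rules contain no names, so normalisation commutes with permutations of names. Hence $T_n{\downarrow}$ satisfies the hypotheses of Lemma 1.

Suppose that $\mathcal R$ mimics $E$, and let $h$ bound the sizes of its right-hand sides. In Definition 1, a node of $r\sigma$ either lies at a position of $r$ or is a non-root node of some $x\sigma$. In the second case it is also a node of some $t_i$. By induction, $\|t{\downarrow}\|\le h|t|$ for all ground $t$. Since $|T_n|=4n-1$, this fails for large $n$. ∎

**Example 2.** Add $x\ominus y\to x+(-y)$ to the AC-convergent system for commutative rings [14]. The theory is signed, and $T_n{\downarrow}$ is a sum of $2^n$ monomials, half of them negated. So $\|T_n{\downarrow}\|=O(2^n)$, and the bound in Theorem 2 is optimal up to a constant factor.

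## V. Saturation

### A. The procedure

We recall Algorithm 1 of [7]. Its input is a background $B$, a finite set $E'$ of equations, and a finite set $\mathcal R_\downarrow$ of rules that decrease in a $B$-strong order $>$. Together they generate $E$.

Let $\ell_1\to r_1$ and $\ell_2\to r_2$ have disjoint variables, and let $p$ be a non-variable position of $r_1$. Their *compositions* at $p$ are the rules $\ell_1\theta\to r_1\theta[r_2\theta]_p$, where $\theta$ ranges over a complete set of $B$-unifiers of $r_1|_p$ and $\ell_2$.

The algorithm starts with $\mathcal R_\downarrow$ and both orientations of $E'$. Each round adds the inverses of the current rules. It also adds both orientations of all compositions whose second rule is current and whose first is a current rule, its inverse, or an axiom of $B$ in either direction. Initially and after each round, it applies the following simplifications exhaustively.

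- **NormR** rewrites a right-hand side by $\mathcal R_\downarrow$ modulo $B$.
- **NormL** rewrites an argument of a left-hand side in the same way, and keeps both orientations of the result.
- **Eq** deletes a rule whose sides are $B$-equal.
- **Sub** deletes a rule covered by another rule to which neither NormR nor NormL applies. Here $\ell'\to r'$ *covers* $\ell\to r$ if $\ell\equiv C[\ell'\sigma]$ and $r=_B C[r'\sigma]$ for some $C$ and $\sigma$.

We also allow the optimisations of [7, Sec. VI-B]. The simplification **Ord** deletes $\ell\to r$ if $r>\ell$ or $\ell$ is a proper subterm of $r$. The algorithm may also restart with further decreasing rules in $\mathcal R_\downarrow$, in which case we consider its last run.

A run *succeeds* if it reaches a fixpoint $\mathcal R$ whose rules satisfy $\mathit{vars}(r)\subseteq\mathit{vars}(\ell)$. It then returns $\mathcal R$ together with the rules $f(\vec x)\to f(\vec x)$.

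**Theorem 3.** *Let $B$ be any background of commutative and AC symbols. If $E$ is signed, then no run of this algorithm succeeds, whatever the signature, $E'$, $\mathcal R_\downarrow$ and $>$.*

### B. Overview of the proof of Theorem 3

Assume that a run succeeds on a signed theory. We first change the order. Let $k$ be the least name, and choose all $a_i,b_i$ different from $k$. The *shape* $\bar s$ of a term is obtained by replacing every name with $k$. Define
$$s\succ t\iff \bar s>\bar t,\ \text{ or }\ \bar s=_B\bar t\text{ and }s>t.$$
This lexicographic combination is $B$-strong and agrees with $>$ on name-free terms. So the same run is a run for $\succ$. **From now on, normal forms refer to $\succ$.**

**Lemma 2.**
*(a) The returned rules mimic $E$.*
*(b) Consider a composition of a rule of $\mathcal R$, or an axiom of $B$, with a rule of $\mathcal R$. If both its sides are $\mathcal R_\downarrow$-irreducible modulo $B$ and it has a decreasing ground instance, then a rule of $\mathcal R$ covers it.*

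Part (a) is the soundness theorem [7, Thm. 5]. The proof given there uses finiteness of the set of terms below a given term, which fails for path orders. Appendix D therefore gives a direct proof for our backgrounds.

Write $s\rightarrowtail t$ if $s=_B t$, or if $s=_B\ell\sigma$ and $t=_B r\sigma$ for a rule $\ell\to r$ of $\mathcal R$. Call a ground term *lean* if no $E$-equal term has a smaller shape. The following facts are immediate from monotonicity and from the absence of names in the equations.

- Normal terms are lean, and permutations of names preserve leanness.
- Lean terms are $\mathcal R_\downarrow$-irreducible, and their subterms are lean.
- Replacing a subterm of a lean term by its normal form preserves both shape and leanness.

The FVP normalises a product of $m$ normal factors in $m-1$ steps. Saturation forces one step to suffice whenever the product is lean.

**Lemma 3.** *Let $f$ be an AC symbol and let $u$ be a lean term whose $f$-factors are normal. Then $u\rightarrowtail u{\downarrow}$.*

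Say that $i$ is an *index* of a term if $a_i$ or $b_i$ occurs in it. A term is *pure* if it has at most one index, and *mixed* otherwise.

**Lemma 4.** *The number of mixed nodes in the flattened tree of $T_n{\downarrow}$, counted with repetitions, is bounded independently of $n$.*

Both lemmas are proved in Appendix B. They imply that finitely many equations, independent of $n$, account for all even flips of $T_n{\downarrow}$ once its pure parts are normalised. Each equation inspects boundedly many pairs and treats the others independently. There are $2^{n-1}$ even flips, so two of them use the same equation in the same way. Combining these two proves that an odd flip preserves $T_n$, a contradiction. Appendix C gives the details.

## VI. Discussion

*Confluence and convergence.* Cheval and Fontaine observe that the FVP yields a finite confluent presentation [7, Lemma 5]. Theorems 1 and 2 show that this cannot be strengthened to a convergent presentation with the FVP, even in an extension. Their representation by mimicking rules is therefore strictly more expressive than convergent encodings modulo commutativity and AC. Theorem 3 shows that their algorithm does not reach all of this expressive power.

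*Limitations and future work.* We have not treated richer backgrounds. Nor have we treated the optional simplification Var of [7], which never applies when the two sides of every equation have the same variables.

Theorem 1 uses $x\ominus y\to-(y\ominus x)$ only when $x$ is larger than $y$, and the algorithm does not record such conditions. Our bounds do not apply to procedures that keep ordering constraints, in the style of ordered rewriting [12]. We leave open whether every theory on which the algorithm does succeed has a convergent encoding with the FVP.

## Appendix

### A. Proof of Lemma 1

We identify $B$-equal terms and assume $n\ge3$, as the other cases are trivial. For a term $s$, put
$$W(s)=\{v\mid s^v=s\},\qquad S(s)=\{i\mid e_i\notin W(s)\}.$$
We have $|S(N)|=n$, while $|S(s)|\le1<n/2$ at the leaves. Choose a node $y$ with $|S(y)|\ge n/2$ whose children $z$ all satisfy $|S(z)|<n/2$.

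Let $W=W(y)$, and let $d$ be the dimension of $\mathbb F_2^n/W$. Partition the indices according to the image of $e_i$ in this quotient. Let $m_0$ count the indices with image zero, so that $m_0\le n/2$. Let $m_1,\dots,m_r$ be the sizes of the other classes. Then $1\le d\le r$.

*Step 1: each of $m_1,\dots,m_r$ is less than $n/2$.* Suppose that a class $K$ with nonzero image has $|K|\ge n/2$, and fix $i\in K$. For each child $z$, choose $j\in K\setminus S(z)$. Then $z^{e_i}=z^{e_i+e_j}$, and $e_i+e_j$ fixes $y$.

If the children form a list, this gives $z^{e_i}=z$. If they form a multiset, it shows that $z^{e_i}$ has the same multiplicity as $z$. In both cases $e_i$ fixes $y$, a contradiction.

*Step 2: counting the images of $y$.* Let $H$ be the group of coordinate permutations preserving $W$. It acts linearly on the quotient and permutes the $r$ nonzero images of the $e_i$. Some $d$ of these form a basis, so $H$ induces at most $r!/(r-d)!$ linear maps. The kernel of the action preserves every class. Hence
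$$|H|\le\frac{r!}{(r-d)!}\prod_{i=0}^r m_i!.$$

The set of terms at the nodes of $N$ is closed under even flips and permutations of pairs. Permuting the pairs in $y$ gives terms with $n!/|H|$ different stabilisers $W(\cdot)$. Each has at least $2^{d-1}$ images under even flips, all with the same stabiliser. Using $(r-d)!\ge2^{r-d-1}$, we obtain
$$\|N\|\ge\frac{2^{d-1}\,n!}{|H|}\ge\frac{2^{r-2}\,n!}{r!\prod_{i=0}^r m_i!}.$$

*Step 3: $2^{n-r}\,r!\prod_{i=0}^r m_i!\le n!$.* The left side is the product of the following $n$ integers:
$$1,\dots,r;\qquad 2,4,\dots,2m_0;\qquad 4,6,\dots,2m_i\quad(1\le i\le r).$$
It suffices to show that, for each $x\in\{1,\dots,n\}$, at least $x$ of them are at most $x$. This is clear for $x\le r$.

For $x>r$, put $q=\lfloor x/2\rfloor\ge1$. The number in question is $\sum_{i=0}^r\min(m_i,q)$. By Step 1, at least three of $m_0,\dots,m_r$ are nonzero.

- If no $m_i$ exceeds $q$, the sum is $n$.
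- If exactly one does, the sum is $q+n-m_i\ge q+m_i\ge2q+1$.
- If two or more do, two of them contribute $2q$, and a third class contributes at least $1$.

In each case the sum is at least $x$. Steps 2 and 3 give $\|N\|\ge2^{n-2}$. ∎

### B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $u_1,\dots,u_m$ be the $f$-factors of $u$. We prove two statements by induction on $m$:

(i) $u\rightarrowtail u{\downarrow}$;

(ii) $f(u,c)\rightarrowtail f(u{\downarrow},c)$ for every ground $c$ such that $f(u,c)$ is lean.

Both are trivial if $u$ is normal. So assume $u\succ u{\downarrow}$. Then $m\ge2$, and we write $u=_B f(p,u_m)$.

*Proof of (i).* Statement (ii) for $p$ and Lemma 2(a) give
$$u\rightarrowtail f(p{\downarrow},u_m)\rightarrowtail u{\downarrow}.$$
If either step is a $B$-equality, we are done. Otherwise, the right-hand side of the first rule is not a variable, since that variable would occur on the left and the step preserves size. So $(u,u{\downarrow})$ is a $B$-instance of a composition at the root.

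Both terms are lean, so Lemma 2(b) applies. It gives a rule $\ell\to r$ of $\mathcal R$ with
$$u=_B C[\ell\sigma],\qquad u{\downarrow}=_B C[r\sigma].$$
The subterm $r\sigma$ is normal, so it is the normal form of $\ell\sigma$. Since $u\succ u{\downarrow}$, the term $\ell\sigma$ is not normal and cannot lie inside any $u_j$.

If $C$ is empty, we are done. Otherwise $C=_B f(\square,c)$ for some $c$, and $\ell\sigma$ is a product of fewer than $m$ of the $u_j$. Statement (ii) for this product concludes.

*Proof of (ii).* Compose the axiom $f(x,f(y,z))\to f(f(x,y),z)$, at the subterm $f(x,y)$, with the rule given by (i). Keeping $z$ as a variable, one composition has the instance
$$f(p,f(u_m,z))\to f(u{\downarrow},z),$$
up to $\equiv$ on the left and $=_B$ on the right. Substituting $c$ for $z$ gives a decreasing instance with lean sides. By Lemma 2(b), some rule $\ell\to r$ of $\mathcal R$ satisfies
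$$f(p,f(u_m,z))\equiv C[\ell\sigma],\qquad f(u{\downarrow},z)=_B C[r\sigma].$$
The variable $z$ occurs exactly once in each of these terms.

Suppose that $z$ occurs in $\ell\sigma$. Then $C$ is empty or equals $f(\square,c')$ modulo $B$, with $c'$ ground. Substitute $c$, respectively $f(c',c)$, for $z$ in $\ell\sigma$ and $r\sigma$. The results are $f(u,c)$ and $f(u{\downarrow},c)$, as required.

Suppose instead that $z$ occurs in $C$. By the definition of $\equiv$, the term $\ell\sigma$ lies inside $p$ or inside $u_m$. The term $r\sigma$ is a subterm of $u{\downarrow}$, so it is the normal form of $\ell\sigma$. As in (i), $\ell\sigma$ lies inside no $u_j$, and is therefore a product of fewer than $m$ of them. Substitute $c$ for $z$ and apply (ii) to this product. ∎

For the remaining proofs, note that every index of $s{\downarrow}$ is an index of $s$. Indeed, a name $a_i$ or $b_i$ occurring only in $s{\downarrow}$ could be replaced with $k$, giving a smaller $E$-equal term.

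If $s$ is normal, then $s$ is the normal form of $((s^v){\downarrow})^v$. Applying the observation twice gives:

(∗) For normal $s$, the terms $s$ and $(s^v){\downarrow}$ have the same indices.

*Proof of Lemma 4.* Let $h$ bound the sizes of the right-hand sides of the returned rules. Partition the indices into nonempty sets $I$ and $I'$, and let $T_I$ and $T_{I'}$ be the corresponding subproducts of $T_n$.

Apply Lemma 2(a) to $(T_I{\downarrow})\cdot(T_{I'}{\downarrow})$. It gives $T_n{\downarrow}=_B r\sigma$, where each variable of $r$ receives a subterm of one of the two arguments. A node with indices in both $I$ and $I'$ must therefore lie at a non-variable position of $r$. So there are at most $h$ such nodes.

A uniformly random subset $I$ separates the indices of each mixed node with probability at least $1/2$. Taking expectations, there are at most $2h$ mixed nodes. ∎

### C. Proof of Theorem 3

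Let $N=T_n{\downarrow}$. Call a term a *row* if it is pure, or if it has an AC root and only pure children.

*Step 1: a bounded context.* We cut rows out of the flattened tree of $N$. A mixed AC node with only pure children becomes one row. At any other mixed AC node, the pure children, if there are any, are grouped into one row. At the remaining mixed nodes, each pure child is a row. If $N$ is pure, it is itself a row. This gives
$$N=_B L[Y_1,\dots,Y_q],$$
where $L$ is name-free and the $Y_j$ are normal rows. By Lemma 4, $L$ belongs to a finite set independent of $n$.

For a pure row $Y$, put $Y\langle v\rangle=(Y^v){\downarrow}$. For a mixed row $Y=f(z_1,\dots,z_m)$, put
$$Y\langle v\rangle=f\big((z_1^v){\downarrow},\dots,(z_m^v){\downarrow}\big).$$
Each $(z_j^v){\downarrow}$ has the shape of $z_j$ and, by (∗), its indices. In particular, $Y\langle v\rangle$ is a lean row whose factors are those displayed. Its factors of index $i$ depend only on $v_i$, and its other factors do not depend on $v_i$.

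By Lemma 3, $Y\langle v\rangle\rightarrowtail Y\langle v\rangle{\downarrow}$ for each of our rows. Also $L[\vec Y\langle v\rangle]=_E T_n^v$.

*Step 2: finitely many patterns.* Let $Q_L$ be the set of ground tuples $(\vec y,\vec y\,')$ for which the following computation can produce $L[\vec y\,']$. First apply one $\rightarrowtail$ step to each $y_j$. Then evaluate $L$ on the results from the bottom up, applying one $\rightarrowtail$ step at each function symbol.

Every tuple in $Q_L$ satisfies $L[\vec y]=_E L[\vec y\,']$. For even $v$, Step 1 and Lemma 2(a) let us choose the normal form at every stage. Hence $(\vec Y\langle v\rangle,\vec Y)\in Q_L$.

Membership in $Q_L$ is a finite disjunction of existentially quantified systems of name-free equations modulo $B$. Since $B$-unification is finitary, $Q_L$ is the set of ground $B$-instances of finitely many name-free tuples, which we call *patterns*. Only finitely many patterns occur over all $n$.

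*Step 3: two flips of the same type.* For each even $v$, choose a pattern $P$ of $Q_L$ and a substitution $\sigma_v$ with
$$P\sigma_v=_B(\vec Y\langle v\rangle,\vec Y).$$
Let $M$ be the set of variables of $P$ with mixed values. Form a set $J$ by choosing one index from the value of each variable of $P$, whenever that value has an index. The *type* of $v$ is $(P,M,J,v|_J)$.

The size of $J$ is bounded, so there are polynomially many types. For large $n$, two distinct even flips $v$ and $v'$ have the same type. Choose $i$ with $v_i\ne v_i'$. Then $i\notin J$.

*Step 4: combining them.* A mixed subterm of a row is a product of some of its children. Consequently, each $x\in M$ occurs only as an $f$-factor of components of $P$, where $f$ is the root of the corresponding rows. The $f$-factors of $x\sigma_v$ and $x\sigma_{v'}$ are pure. Since $i\notin J$, no variable outside $M$ has a value with index $i$ under either substitution.

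Define $\sigma$ to agree with $\sigma_v$ outside $M$. For $x\in M$, obtain $x\sigma$ from $x\sigma_v$ by replacing its factors of index $i$ with those of $x\sigma_{v'}$. The product is nonempty, because it keeps a factor with index in $J$.

In each component of $P\sigma_v$, this replaces exactly the factors of index $i$ with those in $P\sigma_{v'}$. Pure components contain no variable of $M$, so they do not have index $i$ and are unaffected. Therefore
$$P\sigma=_B(\vec Y\langle v+e_i\rangle,\vec Y).$$
This tuple is in $Q_L$, so $T_n^{v+e_i}=_E T_n$. But $v+e_i$ is odd and $E$ is signed, a contradiction. ∎

### D. Proof of Lemma 2

*Part (b).* The composition is generated in the last round. At that point it covers itself, and neither NormR nor NormL applies to it. Any rule covering it has a decreasing instance, so it is not deleted by Eq or Ord. If Sub deletes a covering rule, the rule used for the deletion also covers the composition, and neither NormR nor NormL applies to that rule. Hence a covering rule survives.

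*Part (a).* Let $\mathcal R^*$ contain every rule present at any time in the run. All these rules are valid. On ground terms modulo $B$, let $\to$ be rewriting with their decreasing instances. This relation terminates and generates $=_E$. No rule with a variable on the left has a decreasing instance, since $E$ would then be trivial.

A *decomposition* of $s$ is a term $f(s_1,\dots,s_m)=_B s$, considered up to $\equiv$. Its *root steps* use an instance with $\ell\sigma\equiv f(s_1,\dots,s_m)$. Its *inner steps* reduce some $s_j$. Every step from $s$ is a step of some decomposition. We prove by induction on $\succ$ that:

(A) $s$ has a unique irreducible reduct;

(B) if $s$ is reducible, every decomposition with irreducible arguments has a root step to that reduct by a rule of $\mathcal R$.

These statements imply (a), because by (A) the irreducible reduct is $s{\downarrow}$.

Assume both statements below $s$. The *value* of a step from $s$ is the irreducible reduct of its target. The inner steps of one decomposition have a common value. We also use the following consequence of (A).

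(†) Two terms below $s$ have the same irreducible reduct if they form an instance of a rule present in $\mathcal R^*$ in both orientations.

*Step 1: every root step can be replaced, with the same value, by an inner step or by a root step from $\mathcal R$ whose target is no larger.* Follow its rule through the run. Eq and Ord cannot delete it. NormR reduces the target. NormL gives an inner step, with the same value by (†). Sub gives an inner step, or a root step by a remaining rule, with the same target. The run is finite, so this process ends.

*Step 2: all steps of one decomposition have the same value.* By Step 1, it suffices to compare a root step $\ell\sigma\to r\sigma$ from $\mathcal R$ with another such step, or with one inner step. For two root steps, compose $r\to\ell$ with the second rule and use (†).

Now suppose that an inner step exists. If $x\sigma$ is reducible for some variable $x$ of $\ell$, reduce it at all occurrences of $x$ on both sides and use (†). Otherwise choose a deepest position $p$ of $\ell$ with $\ell|_p\sigma$ reducible. It is neither the root nor a variable position. By (B), a rule of $\mathcal R$ reduces this subterm. Compose $r\to\ell$ with that rule at $p$ and use (†).

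*Step 3: proof of (A).* The decompositions of $s$ are connected by root applications of axioms $\ell=r$ of $B$. We show that if $r\sigma$ has a step, then $\ell\sigma$ has a step of the same value.

If some $x\sigma$ is reducible, reduce it on both sides. Otherwise choose a deepest position $p$ of $r$ with $r|_p\sigma$ reducible. A rule of $\mathcal R$ reduces this subterm, by Step 1 if $p$ is the root and by (B) if it is not. Composing the axiom with that rule gives a root step of $\ell\sigma$ with the same target.

With Step 2, this proves (A). It also shows that every decomposition of a reducible term has a step.

*Step 4: proof of (B).* The decomposition has no inner step. By Steps 3 and 1, it has a root step from $\mathcal R$. Choose one with least target $r\sigma$. Every variable of $r$ occurs in an argument of the left-hand side, so its value is irreducible.

Suppose that $r\sigma$ is reducible, and choose a deepest position $p$ of $r$ with $r|_p\sigma$ reducible. By (B), a rule of $\mathcal R$ reduces this subterm. Composition at $p$, followed by Step 1, gives a root step from $\mathcal R$ with a smaller target. This is a contradiction. ∎
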